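# Using distant observations to address measurement error, confounding and spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which interventions on an unobserved spatial regressor can be learned when nonclassical measurement error, local confounding and finite-range spillovers are all present and no instrument is observed. The regressor is driven by an exogenous scalar field on $\mathbb Z^d$, which is Gaussian or linear with smooth innovations. Its covariance $\rho$ is positive and decays slowly or exponentially. The dependence of the disturbances on distant measurements need only be $o(\rho)$. For $d\ge2$, under a relevance condition, the outcome distribution after a shift $u$ of the field is identified throughout this class, up to the unit of $u$, if and only if $u$ is annihilated by every finite filter that reduces $\rho$ to $o(\rho)$. A Matérn covariance therefore identifies every shift, a power law only uniform shifts, and a spatial autoregression only solutions of its homogeneous equation. The condition $o(\rho)$ cannot be weakened to $O(\rho)$, and the theorem is false for an autoregressive time series. Under further conditions, we obtain a consistent estimator and identify the full measurement error model.

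**Keywords:** Errors-in-variables, Nonparametric identification, Random fields, Spatial interference.

## 1 Introduction

Regressors are increasingly read off maps, such as satellite images, interpolated pollution surfaces and digitized atlases. These variables are noisy, and Schennach and Starck (2025) show that their spatial structure can be used to undo the noise. A neighboring observation serves as a second measurement. The results of Hu and Schennach (2008) and Hu (2008) then identify a nonlinear model with nonclassical error.

That argument rests on an exclusion restriction. Beyond a known distance, the neighbor must be exactly independent of the outcome and the measurement, given the true regressor. The restriction generally fails if errors are correlated at all distances, if outcomes respond to the regressor at nearby places, or if local omitted factors move both regressor and outcome. Schennach and Starck motivate it by the idea that noise decorrelates more quickly than the signal. We ask what this idea identifies when it replaces exact independence and all three complications are allowed.

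We give an exact answer when the regressor is driven by one exogenous Gaussian or linear field, with a positive covariance $\rho$ that decays slowly or exponentially, and spillovers have finite range. The tail of $\rho$ defines a linear space $\mathcal U$ of shifts of the field. In two or more dimensions, provided the measurement responds to the field, the entire outcome distribution after any shift in $\mathcal U$ is identified up to the unit of the shift. For any other shift, identification fails. Under a Matérn covariance, direct effects and spillovers are both identified. Under a power law, only the effects of uniform policies are. Space is essential here, since the theorem is false for a first-order autoregression on the line.

The difficulty is that distant observations carry very little usable information. Linear features of the model affect their joint distribution with local variables at order $\rho$. Nonlinear features enter at orders $\rho^2,\rho^3,\dots$, and error dependence that is merely $o(\rho)$ can swamp all of these terms. Our proof never uses them. It shows that one distant observation differentiates the local distribution with respect to a shift of the latent field. A second, much more distant, observation then differentiates this relation, and so on. Each step needs only the first-order term.

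Differences in persistence have long been used in linear models (Engle, 1974; Griliches and Hausman, 1986; Robinson, 1994; Komunjer and Ng, 2014), as have remote neighbors as instruments (Kelejian and Prucha, 1998; Bramoullé, Djebbari and Fortin, 2009). Our first derivative is a version of these ideas. Nonparametric results for dependent data rely on exact independence restrictions on the noise (Wilhelm, 2015; Gassiat, Le Corff and Lehéricy, 2020; Schennach and Starck, 2025). They impose less structure on the latent process than we do, so the two sets of assumptions are not nested.

The spatial confounding literature usually treats the regressor as observed and its small-scale variation as exogenous (Guan et al., 2023; Woodward, Tec and Dominici, 2024; Huang, 2026). We make the opposite assumption about scales, which is the natural one when the contamination is local. Tang, Li and Li (2026) identify a linear effect under parametric covariance models, in one case by letting distances diverge.

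Section 2 states the identification theorem and its converses. Section 3 gives an estimator, Section 4 applies the theorem to measurement error models, and Section 5 concludes. All proofs are in Appendix A.

## 2 Setup and Identification

Locations are points $s\in\mathbb Z^d$, and order symbols refer to $|s|\to\infty$. For a field $Z$ and a finite set $A$, we write $Z(A)=(Z(a))_{a\in A}$. The model is

$$X^*(s)=\phi(L(s),\eta(s)),\qquad X(s)=\psi(X^*(s),V(s)),\qquad Y(s)=g(X^*(s+B),U(s)). \tag{1}$$

Only the measurement $X$ and the outcome $Y$ are observed. The true regressor $X^*$ depends on a real, centered, stationary *factor* $L$ with covariance $\rho(s)=E[L(0)L(s)]$. The disturbances $(\eta,V,U)$ are jointly stationary and independent of $L$. The finite set $B\ni0$ is the range of spillovers. The measurable functions $\phi,\psi,g$, the set $B$ and all distributions are unknown.

The disturbances may depend on each other. Dependence between $U$ and $\eta$ is confounding, and dependence between $U$ and $V$ is differential measurement error.

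A *shift* is any function $u:\mathbb Z^d\to\mathbb R$. Let $P_u$ be the distribution of $(Y(0),X(\cdot))$ when $L$ is replaced by $L+u$ in (1), and let $E_u$ be the corresponding expectation. We observe $P_0$ and wish to learn $P_u$.

**Assumption 2.1** (Decay of the factor). The covariance satisfies $\rho(s)>0$ for all $s$, $\rho(s)\to0$, and one of the following.

- **(S)** Slow decay: $\rho(s-a)/\rho(s)\to1$ for every $a$.
- **(E)** Exponential decay: $\sup_s\rho(s-a)/\rho(s)<\infty$ for every $a$, and $\rho(s)=O(e^{-c|s|})$ for some $c>0$.

Isotropy is not required. In both cases, $\rho(s-a)$ and $\rho(s)$ are of the same order for fixed $a$.

**Assumption 2.2** (Distribution of the factor). Either $L$ is Gaussian with nonsingular finite-dimensional distributions, or
$$L(s)=\sum_t\kappa(s-t)\xi_t,\qquad \kappa\ge0,\quad \sum_t\kappa(t)^2<\infty,\quad\kappa(s)=o(\rho(s)).$$
In the second case, the $\xi_t$ are i.i.d. with mean zero, variance one and a smooth density $q$ such that $\int(1+|x|)|q^{(k)}(x)|\,dx\le C^{k+1}k!$ for all $k\ge0$.

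The innovations may be logistic, Student with more than two degrees of freedom, or any finite-variance variable plus independent normal noise. The kernel may be that of a spatial autoregression or a long-memory kernel $(1+|s|)^{-\beta}$ with $d/2<\beta<d$. The marginal distribution of $X^*$ is unrestricted.

For a nonrandom field $\ell$, let $Y^\ell$ and $X^\ell$ be given by (1) with $L=\ell$. Let $\alpha(Z,Z')$ denote the strong mixing coefficient between the $\sigma$-fields generated by $Z$ and $Z'$.

**Assumption 2.3** (Faster decay of the disturbances). For every finite $A$,
$$\alpha_A(s)\equiv\sup_\ell\ \alpha\big((Y^\ell(0),X^\ell(A)),\,X^\ell(s)\big)=o(\rho(s)).$$

It suffices that, for every finite $A$, the mixing coefficient between $(U(0),\eta(A),V(A))$ and $(\eta(s),V(s))$ is $o(\rho(s))$. No rate and no uniformity in $A$ are needed, so dependence of order $\rho(s)/\log|s|$ is allowed. The dependence of $U$ with itself across locations is unrestricted.

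Call a bounded measurable function $F$ of $Y(0)$ and finitely many $X(a)$ *local*, and put $m_F(u)=E_u[F]$. For a bounded measurable $h$, let $m_h(t)$ be the value of $E_u[h(X(0))]$ when $u(0)=t$. Lemma 2.1 below shows that these functions are smooth.

**Assumption 2.4** (Relevance). There is a bounded measurable $h$ with $m_h'(0)\ne0$.

The identified shifts depend only on the tail of $\rho$.

**Definition 2.1.** Let $\mathcal W$ be the set of finitely supported $w:\mathbb Z^d\to\mathbb R$ such that $\sum_aw(a)\rho(s-a)=o(\rho(s))$, and let
$$\mathcal U=\Big\{u:\ \sum_aw(a)u(a)=0\ \text{ for all }w\in\mathcal W\Big\}.$$

Both spaces are invariant under translation. In what follows, a tilde marks the objects of a second model.

**Theorem 2.1** (Identification).

*(i) Suppose two models satisfy Assumptions 2.1 to 2.4, and that $d\ge2$ or (S) holds. If $P_0=\tilde P_0$, then $\mathcal U=\tilde{\mathcal U}$ and there is a constant $c\neq0$ such that*
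$$P_u=\tilde P_{cu}\qquad\text{for all }u\in\mathcal U.$$

*(ii) Let $\rho$ be the covariance of a factor satisfying Assumptions 2.1 and 2.2, and let $u\notin\mathcal U$. There are two linear Gaussian models with factor covariance $\rho$ that satisfy Assumptions 2.1 to 2.4 and give the same distribution of the whole field $(Y,X)$. In the first, $u$ changes the mean of $Y(0)$. In the second, no shift affects $Y$.*

*(iii) If $o(\rho(s))$ is replaced by $O(\rho(s))$ in Assumption 2.3, the conclusion of (ii) holds for every $u\neq0$.*

The constant $c$ is unavoidable because $L$ has no natural unit. Section 4 removes it by a centering condition. The space $\mathcal U$ can be computed for the standard spatial models.

**Proposition 2.1** (Identified shifts).

*(i) Under (S), $\mathcal U$ consists of the constant functions.*

*(ii) Let $d\ge2$ and $\rho(s)=\rho_0(|\Omega s|)>0$ with $\Omega$ invertible. Suppose that, for some $\lambda>0$, $\rho_0(x+y)/\rho_0(x)\to e^{-\lambda y}$ as $x\to\infty$, locally uniformly in $y$. Then (E) holds and $\mathcal U$ contains every shift.*

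*(iii) Let $d\ge2$ and $L=\lambda WL+\xi$, where $0<\lambda<1$ and $W$ averages over the $2d$ nearest neighbors. Then (E) holds, $\kappa=o(\rho)$, and $\mathcal U=\{u:u=\lambda Wu\}$.*

Part (i) covers power laws, and part (ii) covers exponential and Matérn covariances. Longer memory thus identifies less, because a remote site then moves all nearby sites by the same amount. In part (iii), nonzero constants do not belong to $\mathcal U$. With an autoregressive factor and unknown spillovers, the effect of a uniform policy is therefore not identified.

In every case, $\mathcal U$ contains a shift with $u(0)\ne0$ (see Lemma A.1). If spillovers are known to be absent, Theorem 2.1(i) therefore gives the whole response curve.

The proof starts from an expansion that is a form of the reduction principle for long-memory processes (Taqqu, 1975; Dobrushin and Major, 1979; Giraitis, Koul and Surgailis, 1996). We need it for clusters of sites and for all derivatives.

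**Lemma 2.1** (Expansion). *Let Assumptions 2.1 to 2.3 hold. Let $F$ be local, let $h$ be bounded and measurable, and let the finite set $A\supset B$ contain the sites that $F$ uses. Regard $m_F$ as a function of $v=u(A)$.*

*(i) For every multi-index $\beta$, $|\partial^\beta m_F|\le\|F\|_\infty C_A^{|\beta|+1}|\beta|!$. In particular, $m_F$ is real analytic.*

*(ii) For $s\notin A$ and $t=u(s)$,*
$$E_u[F\,h(X(s))]=m_F(v)m_h(t)+\sum_{a\in A}\rho(s-a)\,\partial_am_F(v)\,m_h'(t)+R_s(v,t), \tag{2}$$
*where $R_s$ and each of its partial derivatives are $o(\rho(s))$, uniformly in $(v,t)$.*

Suppose that $\rho(s-a)/\rho(s)\to u(a)$ along a sequence of sites. By (2), the instrumental variable ratio
$$\frac{\operatorname{Cov}(F,h(X(s)))}{\operatorname{Cov}(h(X(0)),h(X(s)))}$$
converges to the derivative of $m_F$ at zero in the direction $u$, divided by $m_h'(0)$. Since $F\,h(X(s))$ is itself local, the same device differentiates (2), and the process can be repeated.

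There is one obstacle. The shift used at each stage must stay bounded at the sites introduced earlier, or it will amplify the remainder. Under (S) the shift is constant, so this is automatic. Under (E), distant sites generate exponential shifts, which must be combined so that they cancel at the earlier sites. The plane offers a continuum of directions for this purpose, while the line offers only two. The next result shows that the obstacle is real.

**Theorem 2.2** (Failure for time series). *Let $d=1$ and let $L$ be Gaussian with $\rho(s)=r^{|s|}$, where $r>0$ is sufficiently small. There are two models with this factor that satisfy Assumptions 2.1 to 2.4 and have $P_0=\tilde P_0$. Both have $B=\{0\}$, i.i.d. $V$, and $\alpha_A(s)=O(r_1^{|s|})$ for some $r_1<r$. In the first, some $u\in\mathcal U$ changes the mean of $Y(0)$. In the second, no shift affects $Y$.*

Like Theorem 2.1(i), this statement concerns the distribution of $(Y(0),X(\cdot))$. We do not know whether the joint distribution of outcomes at several dates would restore identification on the line.

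## 3 Estimator

Although the identification argument uses iterated limits, it is stable enough to permit consistent estimation from a single map.

Fix $h$ with $|h|\le1$. Let $\mathcal F=\{F_1,F_2,\dots\}$ be a countable family of local functions bounded by one. Suppose it contains the constant $1$ and is closed under multiplication by each $h(X(s))$. Let $\mathcal M$ be a class of models satisfying Assumptions 2.1 to 2.3.

**Assumption 3.1** (Uniformity). The models in $\mathcal M$ share a set $B$ and a bound on $\rho(0)$, and are normalized by $m_h'(0)=1$. For each $F\in\mathcal F$, the constant in Lemma 2.1(i) and each $o(\rho(s))$ bound in Lemma 2.1(ii) are uniform over $\mathcal M$.

The proof of Lemma 2.1 gives this uniformity when, for example, $L$ is Gaussian and Matérn with parameters in a compact set and $\alpha_A/\rho\to0$ uniformly over $\mathcal M$. The functions $\phi,\psi,g$ remain nonparametric.

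Given data on $\{-n,\dots,n\}^d$, let $\hat m_{jn}$ be the average of the observed translates of $F_j$, or zero if there are none. Choose any model in $\mathcal M$ that minimizes $\sum_j2^{-j}|\hat m_{jn}-m_{F_j}(0)|$ to within $1/n$. Denote its counterfactual means by $m_F^{(n)}(u)$.

**Theorem 3.1** (Consistency). *Let Assumption 3.1 hold. Suppose the true model belongs to $\mathcal M$, $(Y,X)$ is ergodic, and $d\ge2$ or (S) holds. Then, almost surely, $m_F^{(n)}(u)\to m_F(u)$ for all $F\in\mathcal F$ and $u\in\mathcal U$.*

We make no claim about the rate of convergence or the cost of computing this estimator.

## 4 Application to Measurement Error Models

We now translate shifts of the factor into statements about the true regressor. In this section, all models satisfy the hypotheses of Theorem 2.1(i). An object is *identified* if it takes the same value in any two models that satisfy the stated conditions and have the same $P_0$.

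**Assumption 4.1** (Centering). The regressor is $X^*=L+\eta$ with $E|\eta(0)|<\infty$. The measurement satisfies $E|X^\ell(0)|\le C(1+|\ell(0)|)$ and $E[X(0)-X^*(0)\mid L]=0$.

**Corollary 4.1** (Policy effects). *Under Assumption 4.1, the distribution of $g(X^*(B)+u(B),U(0))$ is identified for every $u\in\mathcal U$. If $B=\{0\}$ is known, it is identified for every $u$.*

This is the outcome distribution when the true regressor is raised by $u(s)$ at each location $s$. Confounding and differential errors are both allowed. The models constructed for Theorem 2.1(ii) satisfy Assumption 4.1, so the restriction to $\mathcal U$ remains sharp.

Further restrictions on the disturbances identify the latent structure itself.

**Theorem 4.1** (Identification of the latent structure).

*(i) Suppose that:*

- *Assumption 4.1 holds and $B=\{0\}$;*
- *$\eta(0)$ is independent of $(U(0),V(0))$, and $E[X(0)\mid X^*(0),Y(0)]=X^*(0)$;*
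- *$X^*(0)$ has a nonvanishing characteristic function, and $Ee^{\delta|X^*(0)|}<\infty$ for some $\delta>0$;*
- *for some bounded $f$, the function $x\mapsto E[f(g(x,U(0)))]$ has a limit at $+\infty$ and is not almost everywhere constant.*

*Then the distribution of $(Y(0),X(0),X^*(0))$ is identified.*

*(ii) Suppose that:*

- *Assumption 4.1 holds with $L$ Gaussian and $\eta$ nonrandom;*
- *$\mathcal U$ contains every shift;*
- *$E[X(a)\mid X^*(\cdot),Y(0)]=X^*(a)$ for all $a$;*
- *$Y(0)$ is not independent of $X^*(\cdot)$.*

*Then the distribution of $(Y(0),X(\cdot),X^*(\cdot))$ is identified.*

*(iii) Suppose that:*

- *$B=\{0\}$ and $X^*(s)=\phi(L(s))$ with $L$ Gaussian;*
- *$U(0)$ and $V(0)$ are independent, and $Y(0)$ is not independent of $X^*(0)$;*
- *for bounded $k$, $E[k(X^*(0))\mid X(0)]=0$ implies $k(X^*(0))=0$ almost surely;*
- *a known functional maps the distribution of $\psi(x,V(0))$ to $x$, for every value $x$ of the regressor.*

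*Then the distribution of $(Y(0),X(0),X^*(0))$ is identified.*

Part (i) requires no injectivity of the measurement operator. Theorem 2.1 supplies the equivalent of a large-support instrument, to which we apply the Fourier argument of Schennach (2007). Part (ii) separates a nonparametric spillover function from measurement error, and also recovers the spatial dependence of the errors. Part (iii) allows median or mode centering and discrete regressors. For a Gaussian copula, it dispenses with both the exclusion restriction and the injectivity condition that Schennach and Starck (2025) place on the neighbor.

## 5 Conclusion

When a regressor is driven by a persistent Gaussian or linear factor in two or more dimensions, faster decay of the disturbances can replace exact independence between locations. The tail of the factor's covariance then determines exactly which interventions are identified. On the line, the same assumptions and observables do not suffice.

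The analysis is limited to one exogenous factor, stationary fields and spillovers of finite range. Factors with several decay rates, rates of convergence and practical inference remain open.

## A Proofs

### Proof of Theorem 2.1

**Part (i).** We first fix the scale. Let $h$ satisfy Assumption 2.4 in the first model. Equation (2) with $F=h(X(0))$ and $u=0$ gives
$$\operatorname{Cov}(h(X(0)),h(X(s)))=\big(m_h'(0)^2+o(1)\big)\rho(s)=\big(\tilde m_h'(0)^2+o(1)\big)\tilde\rho(s). \tag{3}$$
Hence $\rho=O(\tilde\rho)$. Exchanging the roles of the models gives $\tilde\rho=O(\rho)$, so (3) forces $\tilde m_h'(0)\ne0$.

Put $c=m_h'(0)/\tilde m_h'(0)$ and take $\tilde L/c$ as the factor of the second model, adjusting $\tilde\phi$ accordingly. After this change, $\tilde m_h'(0)=m_h'(0)$, and (3) gives $\tilde\rho/\rho\to1$. It follows that $\tilde{\mathcal W}=\mathcal W$ and $\tilde{\mathcal U}=\mathcal U$. It remains to show that $P_u=\tilde P_u$ for $u\in\mathcal U$.

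By Lemma 2.1(i), it suffices to prove the following statement for every $k$.

> $(\mathrm I_k)$ For every local $F$ and every $u\in\mathcal U$, the functions $G(\epsilon)=m_F(\epsilon u)$ and $\tilde G(\epsilon)=\tilde m_F(\epsilon u)$ have the same derivatives of orders $0,\dots,k$ at $\epsilon=0$.

Statement $(\mathrm I_0)$ is the hypothesis $P_0=\tilde P_0$. Assume $(\mathrm I_k)$. Fix $F$, $u\in\mathcal U$, and a finite $A\supset B\cup\tilde B$ containing the sites that $F$ uses.

For all large $|s|$, there is a $u_s\in\mathcal U$ that equals $u$ on $A$ and equals a fixed number $t$ at $s$. Under (S), Proposition 2.1(i) reduces the problem to $u\equiv1$, and we take $u_s=u$ and $t=1$. Under (E) with $d\ge2$, Lemma A.1(ii) provides $u_s$ with $t=0$.

Evaluate (2) at the shift $\epsilon u_s$ in each model, subtract, and differentiate $k$ times at $\epsilon=0$. The left-hand sides cancel by $(\mathrm I_k)$, because $F\,h(X(s))$ is local. The product terms cancel by $(\mathrm I_k)$ applied to $F$ and to $h(X(s))$. The direction $(u(A),t)$ does not depend on $s$, so the remainders contribute $o(\rho(s))$. Since $\tilde\rho(s-a)=\rho(s-a)+o(\rho(s))$, we obtain $\sum_{a\in A}w(a)\rho(s-a)=o(\rho(s))$, where
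$$w(a)=\frac{d^k}{d\epsilon^k}\Big[\partial_am_F(\epsilon u)\,m_h'(\epsilon t)-\partial_a\tilde m_F(\epsilon u)\,\tilde m_h'(\epsilon t)\Big]_{\epsilon=0}.$$
Thus $w\in\mathcal W$, and so $\sum_aw(a)u(a)=0$. By the chain rule, this reads
$$\frac{d^k}{d\epsilon^k}\Big[G'(\epsilon)\,m_h'(\epsilon t)-\tilde G'(\epsilon)\,\tilde m_h'(\epsilon t)\Big]_{\epsilon=0}=0. \tag{4}$$

If $t=0$ or $k=0$, equation (4) says that $m_h'(0)\,(G-\tilde G)^{(k+1)}(0)=0$, which gives $(\mathrm I_{k+1})$.

Otherwise $u\equiv1$, $t=1$ and $k\ge1$. Leibniz's rule and $(\mathrm I_k)$ reduce (4) to
$$m_h'(0)\,(G-\tilde G)^{(k+1)}(0)+G'(0)\,(m_h-\tilde m_h)^{(k+1)}(0)=0.$$
For $F=h(X(0))$ we have $G=m_h$, so the two terms are equal and $(m_h-\tilde m_h)^{(k+1)}(0)=0$. The display then gives $(\mathrm I_{k+1})$ for every $F$.

**Part (ii).** Choose $w\in\mathcal W$ with $\sum_aw(a)u(a)\ne0$. Let $L,L',L''$ be independent centered Gaussian fields with covariance $\rho$. They are nonsingular, because the given factor has finite-dimensional densities (see the proof of Lemma 2.1). In both models, set
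$$X^*=L,\qquad X=L+V,\qquad V(s)=\sum_aw(a)L'(s-a).$$
Define the two outcomes by
$$Y(s)=\sum_aw(a)L(s+a)+L''(s),\qquad\tilde Y(s)=L'(s)+\sum_aw(a)L''(s+a).$$
The fields $Y$ and $\tilde Y$ have the same autocovariance. Also, both $Y(0)$ and $\tilde Y(0)$ have covariance $\sum_aw(a)\rho(s-a)$ with $X(s)$. The Gaussian fields $(Y,X)$ and $(\tilde Y,X)$ therefore have the same distribution. The shift $u$ changes the mean of $Y(0)$ by $\sum_aw(a)u(a)\neq0$, whereas $\tilde Y$ does not involve $L$.

Assumption 2.4 holds with $h=\operatorname{sign}$. To check Assumption 2.3, fix $L=\ell$. The observed variables are then Gaussian, with covariances that do not depend on $\ell$. The covariance of $V(s)$ with $L'(b)$ is $\sum_aw(a)\rho(s-b-a)=o(\rho(s))$ for each fixed $b$. Hence the covariances of $X^\ell(s)$ with $X^\ell(A)$ and with either outcome at $0$ are $o(\rho(s))$. For jointly Gaussian vectors, $\alpha$ is at most the largest canonical correlation (Kolmogorov and Rozanov, 1960). The two marginal covariance matrices do not depend on $s$, so $\alpha_A(s)=o(\rho(s))$.

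**Part (iii).** Use the same construction with $w$ equal to the indicator of a site where $u\ne0$. The covariances just considered are now $O(\rho(s))$. ∎

### Proof of Proposition 2.1

(i) Under (S), $\sum_aw(a)\rho(s-a)/\rho(s)\to\sum_aw(a)$. Thus $\mathcal W$ consists of the filters that sum to zero, and $\mathcal U$ consists of the constants.

(ii) The ratio limit implies both conditions in (E). Let $w\in\mathcal W$. For a unit vector $e$, take lattice points $s$ tending to infinity with $\Omega s/|\Omega s|\to e$. Then $\rho(s-a)/\rho(s)\to\exp(\lambda\,e\cdot\Omega a)$, so
$$\sum_aw(a)\exp(\lambda\,e\cdot\Omega a)=0\qquad\text{for all unit vectors }e.$$
Suppose $w\ne0$. Choose orthonormal $e_1,e_2$ such that the numbers $e_1\cdot\Omega a$ are distinct on the support of $w$. With $e=e_1\cos\vartheta+e_2\sin\vartheta$, the sum is entire in $\vartheta$ and so vanishes for all complex $\vartheta$. At $\vartheta=i\tau$, the term indexed by $a$ has modulus $|w(a)|\exp(\lambda\cosh\tau\;e_1\cdot\Omega a)$. One term dominates as $\tau\to\infty$, which is a contradiction. Hence $\mathcal W=\{0\}$.

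(iii) Let $W_n(s)$ be the $n$-step transition probability of the simple random walk. Then
$$\kappa=\sum_{n\ge0}\lambda^nW_n,\qquad\rho=\sum_{n\ge0}(n+1)\lambda^nW_n,\qquad\rho-\lambda W\rho=\kappa.$$
Since $W_n(s)=0$ for $n<|s|$, the covariance decays exponentially and $\kappa(s)\le\rho(s)/(|s|+1)$. The inequality $\rho\ge\lambda W\rho$ bounds the ratios in (E). The last identity in the display shows that $\mathcal W$ contains the filter $I-\lambda W$ and its translates.

Conversely, let $w\in\mathcal W$, and write
$$\hat w(z)=\sum_aw(a)z^a,\qquad Q(z)=1-\frac{\lambda}{2d}\sum_i(z_i+z_i^{-1}).$$
Reducing powers of $z_1$ modulo $Q$ gives $\hat w=Q\hat v+r_0+z_1r_1$. Here $\hat v,r_0,r_1$ are Laurent polynomials, and $r_0,r_1$ involve only $z_2,\dots,z_d$.

The set $D$ of Lemma A.1 is $\{\theta:Q(e^{\theta_1},\dots,e^{\theta_d})>0\}$. By that lemma, $\hat w$ vanishes at every zero of $Q$ with positive coordinates. For $(z_2,\dots,z_d)$ near $(1,\dots,1)$, there are two such zeros with distinct $z_1$. Hence $r_0=r_1=0$ on an open set, and so identically. Thus $\mathcal W$ is spanned by the translates of $I-\lambda W$. ∎

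### Proof of Theorem 2.2

We construct a weight, depending only weakly on remote noise, under which the distribution of future measurements is affine in $L(0)$. We then do the same for the past, and take an outcome that is orthogonal to quadratics in $L(0)$.

*The measurement.* Let $X^*=L$ and $b=\operatorname{sign}$. Let the $V(t)$ be i.i.d., each consisting of two independent fair signs $\zeta_t,\zeta_t'$ and an independent uniform variable. Use the uniform variable to draw $X(t)\in\{-1,1\}$ with
$$E[X(t)\mid L,\zeta,\zeta']=\tfrac13\big(\zeta_t+(1+\zeta_t')\,b(L(t))\big).$$
Then
$$E[\zeta_tX(t)\mid L]=\tfrac13,\qquad E[X(t)\mid L]=E[\zeta_t'X(t)\mid L]=\tfrac13b(L(t)). \tag{5}$$
In particular, Assumption 2.4 holds. Write $X_A=\prod_{t\in A}X(t)$.

*A recursion.* Let $\gamma$ be the standard normal distribution and let $Tf(x)=E[f(L(1))\mid L(0)=x]$. The operator $T$ is self-adjoint on $L^2(\gamma)$, with eigenvalue $r^k$ on the $k$th Hermite polynomial. Hence it maps $\mathcal H=\{1,x\}^\perp$ into itself with norm $r^2$.

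Take $r\le1/2$ and fix $y\in[0,1]$. Let $E^y$ denote expectation given $L(0)=y$, and let $\pi_n$ be the conditional density of $L(n)$ with respect to $\gamma$. For $n\geq1$ and $C\subset\{1,\dots,n-1\}$, define $f_{n,C}\in\mathcal H$ by $f_{1,\emptyset}(x)=\pi_1(x)-1-ryx$ and
$$f_{n+1,C}=Tf_{n,C},\qquad f_{n+1,C'}=T\big[bf_{n,C}-\pi_n(\mu_{C'}+\nu_{C'}b)\big],\qquad C'=C\cup\{n\}.$$
The numbers $\mu_{C'},\nu_{C'}$ are chosen so that the bracket lies in $\mathcal H$.

This choice solves two linear equations whose determinant is the conditional covariance of $b(L(n))$ and $L(n)$. Given $L(0)=y$, the variable $L(n)$ is normal with mean in $[0,1/2]$ and variance in $[3/4,1]$. The determinant is therefore bounded away from zero, and $\pi_n$ is bounded in $L^2(\gamma)$. It follows that, for an absolute constant $K\ge1$,
$$\|f_{n,C}\|\le K(Kr^2)^{n-1},\qquad|\mu_{C'}|+|\nu_{C'}|\le K\|f_{n,C}\|.$$
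All these objects are continuous in $y$.

*The weight.* For a nonempty finite set $C$ of positive integers with maximum $n$, put
$$\chi_C=(\mu_C\zeta_n+\nu_C\zeta_n')\prod_{t\in C,\ t<n}\zeta_t\prod_{t\notin C,\ 0<t<n}(1-\zeta_t').$$
Let $r_1=3Kr^2$ and take $r<1/(3K)$, so that $r_1<r$. Since $|\zeta_t|+|1-\zeta_t'|\le3$,
$$\sum_{C:\ \max C=n}|\chi_C|\le K^2r_1^{\,n-1}. \tag{6}$$
Thus $\chi_+^y=1-\sum_C\chi_C$ is uniformly bounded, and it has mean one.

Let $A$ be a finite set of positive integers. By (5), $E^y[\chi_CX_A]=0$ unless $C=A\cap[1,n]$ with $n=\max C$. In that case,
$$3^{|A|}E^y[\chi_CX_A]=E^y\Big[(\mu_C+\nu_Cb(L(n)))\prod_{t\in A,\ t>n}b(L(t))\Big].$$
Put $C_n=A\cap[1,n-1]$ and
$$J_n(f)=\int f(x)\,E\Big[\prod_{t\in A,\ t\ge n}b(L(t))\ \Big|\ L(n)=x\Big]\gamma(dx).$$
The Markov property and the recursion give
$$J_n(f_{n,C_n})-J_{n+1}(f_{n+1,C_{n+1}})=\begin{cases}3^{|A|}E^y[\chi_{C_{n+1}}X_A]&\text{if }n\in A,\\0&\text{otherwise.}\end{cases}$$
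Once $n$ exceeds every element of $A$, $J_n$ vanishes on $\mathcal H$. Summing over $n$ therefore gives $J_1(f_{1,\emptyset})=3^{|A|}\sum_CE^y[\chi_CX_A]$. Since $J_1(\pi_1)=3^{|A|}E^y[X_A]$, we conclude that
$$3^{|A|}E^y[\chi_+^yX_A]=J_1(1)+ry\,J_1(x),$$
which is affine in $y$. Define $\chi_-^y$ in the same way on the negative integers.

*The outcome.* Choose a bounded function $\delta$, supported on $[0,1]$ and not almost everywhere zero, with $\int\delta(y)y^j\gamma(dy)=0$ for $j=0,1,2$. Scale it so that
$$\Xi=\delta(L(0))\,\chi_-^{L(0)}\chi_+^{L(0)}$$
lies in $[-1,1]$, with $\Xi=0$ when $L(0)\notin[0,1]$. Let $Y(0)=\operatorname{sign}(\Xi-\omega_0)$, where the $\omega_t$ are i.i.d. uniform on $[-1,1]$ and independent of everything else. Define $Y(t)$ by translation. This is a model of the form (1), with $U(0)$ consisting of $\omega_0$ and the signs at the other dates.

Given $L(0)$, the past, the future and the noise at date zero are independent. For any finite $A\subset\mathbb Z$, the moment $E[Y(0)X_A]=E[\Xi X_A]$ is therefore the $\gamma$-integral of $\delta$ times a polynomial of degree at most two, which is zero. So $Y(0)$ is a fair sign independent of $X(\cdot)$. The same $P_0$ arises in a second model whose outcomes are fair signs independent of everything else.

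In the first model, $E_u[Y(0)]=E[\delta(L(0)+u(0))]$. This is nonzero for some value of $u(0)$, because Gaussian convolution is injective. Every value of $u(0)$ is attained in $\mathcal U$, which contains $a\mapsto r^{-a}=\lim_{s\to+\infty}\rho(s-a)/\rho(s)$.

Finally, fix $L=\ell$ and $s\notin A\cup\{0\}$, and delete from $\chi_\pm$ all terms that reach distance $|s|$. By (6), this changes $Y^\ell(0)$ with probability $O(r_1^{|s|})$, uniformly in $\ell$. The modified outcome and $X^\ell(A)$ are jointly independent of $X^\ell(s)$. Hence $\alpha_A(s)=O(r_1^{|s|})$. ∎

### Proof of Theorem 3.1

By the multiparameter ergodic theorem, $\hat m_{jn}\to m_{F_j}(0)$ for all $j$, almost surely. On this event, the criterion at the true model tends to zero. Hence $m_F^{(n)}(0)\to m_F(0)$ for all $F\in\mathcal F$.

Take any subsequence. By Assumption 3.1, the Arzelà–Ascoli theorem and a diagonal argument, it has a further subsequence with two properties. The fitted covariances converge pointwise to some $\tilde\rho\ge0$. Each $m_F^{(n)}$ converges, locally uniformly with all its derivatives, to some $\tilde m_F$.

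By uniformity, these limits satisfy both conclusions of Lemma 2.1. They also satisfy $\tilde m_F(0)=m_F(0)$ and $\tilde m_h'(0)=1$. Equation (3) then gives $\tilde\rho/\rho\to1$. The induction in the proof of Theorem 2.1(i) uses only these properties of the second model, and it stays within $\mathcal F$. Hence $\tilde m_F(u)=m_F(u)$ for all $F\in\mathcal F$ and $u\in\mathcal U$. Since the subsequence was arbitrary, the result follows. ∎

### Proof of Corollary 4.1

The proof of Lemma 2.1 shows that $L(A)$ has an almost everywhere positive density. Conditional moment restrictions given $L$ therefore remain valid after a shift. In particular, $E_u[X(0)]=E_0[X(0)]+u(0)$ in both models. Since $\mathcal U$ contains a shift with $u(0)\neq0$, the equality $P_u=\tilde P_{cu}$ forces $c=1$. If $B=\{0\}$, the distribution of $(Y(0),X(0))$ depends only on $u(0)$, and $u(0)$ takes every real value as $u$ ranges over $\mathcal U$. ∎

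### Proof of Theorem 4.1

For bounded $k$ and real integrable $p$, write $(k\star p)(t)=\int k(x+t)p(x)\,dx$, so that $(k\star p)\star p'=k\star(p*p')$. We use Wiener's theorem in the following form (Rudin, 1991, Theorem 9.3). If $k\star p=0$, the support of the distributional Fourier transform of $k$ lies in the zero set of the Fourier transform of $p$. If that set is empty, then $k=0$ almost everywhere.

**Part (i).** Let $p$ and $\varphi$ be the density and characteristic function of $X^*(0)$. Put $p_1(x)=xp(x)$ and $k(x)=E[f(g(x,U(0)))]$, where $f$ is the function in the hypothesis for the first model. When $u(0)=t$,
$$E_u[f(Y(0))]=(k\star p)(t),\qquad E_u[f(Y(0))(X(0)-t)]=(k\star p_1)(t).$$
Since $c=1$, we have $k\star p=\tilde k\star\tilde p$ and $k\star p_1=\tilde k\star\tilde p_1$. Eliminating $\tilde k$ gives
$$k\star(p_1*\tilde p-p*\tilde p_1)=0.$$
The function in parentheses has Fourier transform $-i(\varphi'\tilde\varphi-\varphi\tilde\varphi')$, which is real analytic by the moment condition.

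Suppose this transform is not identically zero, so that its zeros are isolated. Let $K_n$ be the Fejér kernels. Each $k\star K_n$ is bounded and has a Fourier transform with finite support, so it is a trigonometric polynomial. It tends to $k(+\infty)$ at $+\infty$, so it equals that constant. But $k\star K_n\to k$ almost everywhere, which contradicts the hypothesis on $k$.

Hence $\varphi/\tilde\varphi$ is constant, and $p=\tilde p$. For any bounded function of $(Y(0),X(0))$, the conditional means $k_0,\tilde k_0$ given $X^*(0)$ now satisfy $(k_0-\tilde k_0)\star p=0$. They agree almost everywhere because $\varphi$ has no zeros.

**Part (ii).** Here $P_u=\tilde P_u$ for all $u$, and $\mu=E[X^*(0)]=E[X(0)]$ is common to the two models. Let $m(u)=E_u[f(Y(0))]$ for a bounded $f$. The conditional mean restriction and Gaussian integration by parts give, for every site $a$,
$$E_u[f(Y(0))X(a)]=(\mu+u(a))\,m(u)+\sum_b\rho(a-b)\,\partial_bm(u).$$
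Therefore $\sum_b(\rho-\tilde\rho)(a-b)\,\partial_bm(u)=0$ for all $a$ and $u$.

Since $Y(0)$ depends on $X^*$, Wiener's theorem shows that $m$ is nonconstant for some $f$. For some $u$, the finitely supported sequence $b\mapsto\partial_bm(u)$ is then nonzero, so its Fourier transform is nonzero almost everywhere. Both models are in case (E), by Proposition 2.1(i), so $\rho-\tilde\rho$ is summable. Taking Fourier transforms gives $\rho=\tilde\rho$.

The distribution of $X^*(\cdot)$ is thus identified. Each $m_F$ is the convolution of $E[F\mid X^*(A)=\cdot\,]$ with a known Gaussian density, so this conditional mean is identified too.

**Part (iii).** Rescale $\tilde L$ so that $c=1$. Let $\sigma^2=\rho(0)$ and $\tilde\sigma^2=\tilde\rho(0)$, and label the models so that $\tau=\sigma^2-\tilde\sigma^2\ge0$. Let $\gamma_v$ be the $N(0,v)$ density. For bounded $f$ and $h$, let $k_f$ and $j_h$ be the conditional means of $f(Y(0))$ and $h(X(0))$ given $L(0)$. Since $U(0)$ and $V(0)$ are independent, Theorem 2.1(i) gives
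$$(k_fj_h)\star\gamma_{\sigma^2}=(\tilde k_f\tilde j_h)\star\gamma_{\tilde\sigma^2}.$$

Suppose $\tau>0$. Wiener's theorem gives $\tilde k_f\tilde j_h=(k_fj_h)\star\gamma_\tau$ almost everywhere. Using this also with $f=1$ and with $h=1$, we find
$$(k_fj_h)\star\gamma_\tau=(k_f\star\gamma_\tau)(j_h\star\gamma_\tau).$$
Both sides are continuous, so they agree at zero. Put $\bar k=\int k_f\gamma_\tau$ and $\Lambda=\gamma_\tau/\gamma_{\sigma^2}$, which is positive and bounded. Then, for all $h$,
$$E\big[(k_f(L(0))-\bar k)\;E[\Lambda(L(0))\mid X^*(0)]\;h(X(0))\big]=0.$$
Here we used that $k_f(L(0))$ and $j_h(L(0))$ are functions of $X^*(0)$. The injectivity hypothesis now implies $k_f(L(0))=\bar k$ almost surely. This holds for every $f$, so $Y(0)$ is independent of $X^*(0)$, a contradiction.

Hence $\tau=0$. By Wiener's theorem, the conditional distributions of $(Y(0),X(0))$ given the factor agree almost everywhere. Applying the centering functional gives $\phi=\tilde\phi$ almost everywhere. ∎

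### Proof of Lemma 2.1

Let $p_A$, $p$ and $p_{A,s}$ be the densities of $L(A)$, $L(0)$ and $(L(A),L(s))$. We denote the last coordinate by $z$.

**Part (i).** Under Assumption 2.2, $L(A)$ is the sum of $H\xi$ and an independent vector, where $H$ is invertible and $\xi$ has i.i.d. coordinates with density $q$. In the Gaussian case, take $q$ normal and the second vector zero. In the linear case, the sequences $t\mapsto\kappa(a-t)$, $a\in A$, are linearly independent, as one sees by taking Fourier transforms. Hence $H=(\kappa(a-t))_{a\in A,\,t\in T}$ is invertible for some set $T$ with $|T|=|A|$.

The bounds on $q$ and the chain rule now give $\|\partial^\beta p_A\|_1\le C_A^{|\beta|+1}|\beta|!$. In particular, $p_A$ is real analytic and positive almost everywhere. Let $\bar F(y)$ be the mean of $F$ when $L(A)=y$. Then $m_F(v)=\int\bar F(y)p_A(y-v)\,dy$, and (i) follows.

**Part (ii).** Write $f_s\approx f_s'$ if $f_s-f_s'$ and each of its partial derivatives have $L^1$ norm $o(\rho(s))$. Let $\mathcal D_s=\sum_a\rho(s-a)\partial_a\partial_z$. We claim that
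$$p_{A,s}\approx p_A\otimes p+\mathcal D_s(p_A\otimes p). \tag{7}$$

Given $(L(A),L(s))=(y,z)$, the mean of $F\,h(X(s))$ differs from the product of the two conditional means by at most $4\|F\|_\infty\|h\|_\infty\alpha_A(s)=o(\rho(s))$. Integrate against $p_{A,s}(y-v,z-t)$. Derivatives in $(v,t)$ fall on this density, whose derivatives are bounded in $L^1$ by (7). Thus (7) implies (2), and it remains to prove (7).

*Gaussian case.* Let $p^\tau$ be the normal density obtained by multiplying the covariances between $L(A)$ and $L(s)$ by $\tau\in[0,1]$. Then $\partial_\tau p^\tau=\mathcal D_sp^\tau$. For large $|s|$, the covariance matrices lie in a compact set of positive definite matrices, so each derivative of $p^\tau$ is bounded in $L^1$. Taylor's formula in $\tau$ gives (7) with remainder $O(\rho(s)^2)$.

*Linear case.* Put $x_t=(\kappa(a-t))_{a\in A}$ and $z_t=\kappa(s-t)$, and let $|x_t|$ be the sum of the coordinates of $x_t$. Then $\sum_tx_t(a)z_t=\rho(s-a)$. Assumptions 2.1 and 2.2 give
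$$\sum_t|x_t|z_t=O(\rho(s)),\qquad z_t+|x_{s+t}|=o(\rho(s))\ \text{ for each fixed }t. \tag{8}$$
Choose $t_0$ with $\kappa(-t_0)>0$ and let $T_s=T\cup\{s+t_0\}$. Let $\xi'$ be an independent copy of $\xi$, generating a field $L'$. Define
$$J=\sum_{t\notin T_s}(x_t\xi_t,\,z_t\xi_t),\qquad J'=\sum_{t\notin T_s}(x_t\xi_t,\,z_t\xi_t').$$

We first use the innovations in $T_s$ for smoothing. By (8), $(L(A),L(s))=H_s\xi(T_s)+J$, where $H_s=H_\infty+o(\rho(s))$ and $H_\infty=\operatorname{diag}(H,\kappa(-t_0))$. Let $k$ be the density of $H_\infty\xi(T_s)$, which does not depend on $s$. Since $\int(1+|x|)|q^{(j)}|<\infty$ for all $j$, each derivative of the density of $H'\xi(T_s)$ is a locally Lipschitz $L^1$-valued function of the invertible matrix $H'$. Hence $p_{A,s}\approx E[k(\cdot-J)]$.

Similarly, $(L(A),L'(s))$ is the sum of three independent vectors: one with density $k$, the vector $J'$, and $(x_{s+t_0}\xi_{s+t_0},\sum_{t\in T}z_t\xi_t')$. The last has expected norm $o(\rho(s))$ by (8). Hence $p_A\otimes p\approx E[k(\cdot-J')]$.

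By duality between $L^1$ and $L^\infty$, it now suffices to show that
$$E\Phi(J)-E\Phi(J')=E[\mathcal D_s\Phi(J')]+o(\rho(s)), \tag{9}$$
uniformly over functions $\Phi$ whose derivatives up to order four are bounded by a given constant.

We use Lindeberg's replacement method. Enumerate the sites outside $T_s$, and replace $\xi_t$ by $\xi_t'$ in the last coordinate one site at a time. The intermediate vectors converge to $J'$ in $L^2$. Let $J_t$ be the intermediate vector at site $t$ with its $t$th term removed.

Write $\Phi(J_t+(x_t\mu,z_t\nu))$ as the sum of a function of $\mu$, a function of $\nu$, and the mixed second difference in $(\mu,\nu)$. The first two terms have the same expectation at $(\xi_t,\xi_t)$ as at $(\xi_t,\xi_t')$. Expanding the third shows that site $t$ contributes
$$z_t\sum_ax_t(a)\,E[\partial_a\partial_z\Phi(J_t)]+O\big(|x_t|z_t\,\omega(\delta_t)\big)$$
to the left side of (9). Here $\delta_t=|x_t|+z_t$ and
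$$\omega(\delta)=E\big[(\xi_0^2+|\xi_0\xi_0'|)\min\{1,\delta(|\xi_0|+|\xi_0'|)\}\big],$$
which is bounded and tends to zero with $\delta$.

Using only bounded second derivatives, the same decomposition shows that each contribution is $O(|x_t|z_t)$. Applying this cruder bound to $\partial_a\partial_z\Phi$ in place of $\Phi$ gives
$$E[\partial_a\partial_z\Phi(J_t)]=E[\partial_a\partial_z\Phi(J')]+O(\delta_t+\rho(s)).$$
By (8), $\sum_{t\notin T_s}x_t(a)z_t=\rho(s-a)+o(\rho(s))$. The error in (9) is therefore at most
$$o(\rho(s))+C\sum_t|x_t|z_t\big(\omega(\delta_t)+\delta_t+\rho(s)\big).$$
For fixed $R$, the sites within distance $R$ of $0$ or $s$ contribute $o(\rho(s))$ to this sum, by (8). At all other sites, $\delta_t$ is uniformly small when $R$ is large. Letting $|s|\to\infty$ and then $R\to\infty$ proves (9). ∎

### Exponential shifts

The exponentials in the next lemma play the role of the Martin boundary of a random walk (Ney and Spitzer, 1966). No ratio limit for $\rho$ is assumed.

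**Lemma A.1.** *Under (E), let $D=\{\theta\in\mathbb R^d:\sum_s\rho(s)e^{\theta\cdot s}<\infty\}$.*

*(i) The set $D$ is bounded and convex, and contains $0$ in its interior. For every $\theta\in\partial D$, the shift $a\mapsto e^{\theta\cdot a}$ belongs to $\mathcal U$.*

*(ii) Let $d\ge2$, let $A$ be finite, and let $u\in\mathcal U$. For all but finitely many $s$, some $u_s\in\mathcal U$ equals $u$ on $A$ and vanishes at $s$.*

*Proof.* (i) Convexity follows from Hölder's inequality. The upper bound in (E) places $0$ in the interior. The ratio bound in (E) gives an exponential lower bound on $\rho$ along each axis, so $D$ is bounded.

Fix $\theta\in\partial D$, $\delta\in(0,1)$, and $w\in\mathcal W$ supported in a ball of radius $b\ge1$ about the origin. By convexity, $(1-\delta)\theta\in D$ and $\theta'=(1+\delta)\theta\notin D$. The sums $Z_R=\sum_{|s|\le R}\rho(s)e^{\theta'\cdot s}$ therefore satisfy $Z_R\to\infty$ and $Z_R\le Ce^{2\delta|\theta|R}$. The second property implies
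$$\liminf_{R\to\infty}Z_{R+b}/Z_{R-b}\le e^{4\delta|\theta|b}.$$
Since $w\in\mathcal W$ and $Z_R\to\infty$,
$$\sum_aw(a)e^{\theta'\cdot a}\sum_{|s+a|\le R}\rho(s)e^{\theta'\cdot s}=\sum_{|s|\le R}e^{\theta'\cdot s}\sum_aw(a)\rho(s-a)=o(Z_R).$$
Each inner sum on the left lies between $Z_{R-b}$ and $Z_{R+b}$. Dividing by $Z_R$ along a sequence that attains the lower limit gives
$$\Big|\sum_aw(a)e^{\theta'\cdot a}\Big|\le\big(e^{4\delta|\theta|b}-1\big)\sum_a|w(a)|e^{\theta'\cdot a}.$$
Letting $\delta\to0$ yields $\sum_aw(a)e^{\theta\cdot a}=0$.

(ii) It suffices to find $v\in\mathcal U$ that vanishes on $A$ but not at $s$, for then we may take $u_s=u-u(s)v/v(s)$. Suppose no such $v$ exists for infinitely many sites $s_n$. Passing to a subsequence, assume that $|s_n|\to\infty$ and $s_n/|s_n|\to e$.

Because $d\ge2$, the boundary $\partial D$ is connected. The function $\theta\mapsto\theta\cdot e$ takes both signs on it, and hence takes infinitely many values. Choose $\theta_0,\dots,\theta_{|A|}\in\partial D$ with distinct values of $\theta_j\cdot e$. Some nontrivial combination $v(a)=\sum_jc_je^{\theta_j\cdot a}$ vanishes on $A$, and $v\in\mathcal U$ by (i). Among the terms with $c_j\ne0$, the one with the largest $\theta_j\cdot e$ dominates along $s_n$. Hence $v(s_n)\ne0$ for large $n$, a contradiction. ∎
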